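# Lower Bounds for Second-Order Cone and Small-Block Semidefinite Formulations of the Hankel Matrix Approximation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nearest positive semidefinite Hankel matrix can be computed from one semidefinite and one second-order cone constraint. We ask how many simpler constraints, independent of the data, are needed to replace the semidefinite one approximately. For matrices of fixed order at least five, the least number of second-order cones, of arbitrary dimensions, grows as the square of the number of correct digits, up to factors polylogarithmic in that number. The same holds for semidefinite blocks of less than half the order of the matrix. For blocks of order one less than the matrix, the growth is linear.

**Keywords:** *Hankel matrix; second-order cone programming; semidefinite programming; extended formulation; lower bound.*

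**Mathematics Subject Classification (2000):** 90C22, 90C25, 52A27.

## 1 Introduction

Covariance estimation in signal processing and control leads to the problem of finding the positive semidefinite Hankel matrix nearest to given data. Alshahrani and Al-Homidan [2] compared several conic formulations of this problem. In the smallest ones, the objective occupies a second-order cone of dimension $2n$, while the $n\times n$ Hankel matrix remains in a semidefinite block. The natural next step is to replace that block too, by second-order cones or by smaller blocks.

No exact replacement exists. This was proved for $n=3$ by Fawzi [8] and by Ahmadi et al. [1], and for all $n$ by Averkov [3]. Saunderson [13] extended the obstruction to cones with short chains of faces. These Ramsey-type results do not give the cost of a replacement of accuracy $\varepsilon$. Song and Parrilo [14] studied approximation by small blocks for the full semidefinite cone of growing order.

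For $n=2$, the results of Ben-Tal and Nemirovski [4] show that $\Theta(\log(1/\varepsilon))$ linear inequalities are necessary and sufficient. The formulations of cyclic polytopes by Bogomolov et al. [6] give $O(\log^{n-1}(1/\varepsilon))$ inequalities for fixed $n$. They point out that combinatorial lower bounds for these polytopes are at most logarithmic in the number of vertices. Vertex counting also gives logarithmic bounds for semidefinite lifts of bounded rank [5]. We know of no superlogarithmic lower bound for second-order cone or block semidefinite formulations of either the Hankel cone or these polytopes. Our main purpose is to prove one with the optimal exponent.

We write $H(h)=(h_{i+j-1})_{i,j=1}^n$ for $h\in R^{2n-1}$, and $\|\cdot\|_F$ for the Frobenius norm. The problem is
$$\text{minimize } \|F-H(h)\|_F\quad\text{subject to } H(h)\succeq0. \tag{1.1}$$

**Definition 1.1** An *$r$-formulation* replaces $H(h)\succeq 0$ in (1.1) by a system in $h$ and auxiliary variables that does not depend on $F$. The system consists of linear equations and $m$ *constraints*. Each constraint is a linear matrix inequality of order at most $r$ or, if $r\ge2$, a second-order cone constraint of any dimension. The formulation is *$\varepsilon$-accurate* if its optimal value is within $\varepsilon$ of that of (1.1) whenever $\|F\|_F\le1$. The least possible $m$ is denoted by $m_r(n,\varepsilon)$.

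Variables and equations are not counted, and the coefficients are arbitrary.

**Theorem 1.1** *Fix $1\le r<n$ and put $L=\log(1/\varepsilon)$. There are $c,C>0$, depending only on $n$, such that for all sufficiently small $\varepsilon$:*

1. *$cL\le m_r(n,\varepsilon)\le L^2(\log L)^C$;*
2. *if $n\ge2r+1$, then $m_r(n,\varepsilon)\ge L^2/(\log L)^C$;*
3. *if $n=r+1$, then $m_r(n,\varepsilon)\le CL$.*

Part 2 is the main result. In particular, pure second-order cone formulations need $L^{2+o(1)}$ cones for every fixed $n\ge5$, while they need $\Theta(L)$ for $n=3$.

Section 2 converts a formulation into families of functions. Section 3 shows that one family can act, on average, at only a few scales. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Conclusions are drawn in Section 6.

## 2 Formulations and Families of Functions

Put $\Gamma=r^2$. The only property of the cones that we need is a quantitative relative of tropical rank [7].

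**Definition 2.1** A family $\mathcal F$ of nonnegative functions has *rank at most $k$ with error $\theta$* if, for all points $y_0,\dots,y_k$ and weights $c_0,\dots,c_k>0$, there is an index $l$ such that
$$c_lf(y_l)\le\Gamma\max\Big\{\theta\max_i c_i,\ \max_{i\ne l}c_if(y_i)\Big\}\quad\text{for all }f\in\mathcal F. \tag{2.1}$$
An empty maximum is zero.

**Lemma 2.1** *Let $\mathcal F$ be such a family. Let $0<\alpha\le U$, $\rho=\alpha/(\Gamma U)$ and $\max(\beta,\theta)\le\rho^k\alpha/\Gamma$. There are no $f_0,\dots,f_k\in\mathcal F$ and $y_0,\dots,y_k$ with*
$$f_i(y_i)>\alpha,\qquad f_i(y_j)\le U\ \ (j<i),\qquad f_i(y_j)\le\beta\ \ (j>i).$$

**Proof** Take $c_j=\rho^{k-j}$. For $f=f_l$, the left side of (2.1) exceeds $\rho^{k-l}\alpha$ and the right side does not. □

The next lemma is an approximate form of the factorization theorem of [15, 10]. Let $G=\{0,1,\dots,N\}$.

**Lemma 2.2** *Suppose an $\varepsilon$-accurate $r$-formulation has $m$ constraints, where $\varepsilon\le1/(4n)$. Put $M=m+4n-1$ and $\eta=8n4^nN^{2n}\varepsilon$. There are families $\mathcal F_1,\dots,\mathcal F_M$ on $G$, closed under positive scaling and of rank at most $r$ with error $0$, with the following property. For every $p(y)=\prod_{i=1}^d(y-a_i)^2$ with $d<n$ and $a_i\in G$, there are $f_i\in\mathcal F_i$ such that*
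$$p\le f_1+\dots+f_M\le p+\eta\quad\text{on }G. \tag{2.2}$$

**Proof** Add the $4n-2$ inequalities $|h_i|\le1/n$. Every feasible $H(h)$ now has norm at most $1$, so it is within $\varepsilon$ of a positive semidefinite matrix. Let $v(z)=(1,z,\dots,z^{n-1})^T$. By accuracy, for each $y\in G$ there is a feasible point whose matrix $X_y$ is within $2\varepsilon$ of $v(y/N)v(y/N)^T/(2n)$. Such a point satisfies the added inequalities. Let $s_i(y)$ be its slack in the $i$th cone.

Let $q$ be the coefficient vector of $\prod(z-a_i/N)$, so that $\|q\|^2\le4^n$. The affine function
$$N^{2d}\big(2n\,q^TH(h)q+4n4^n\varepsilon\big)$$
is nonnegative on the feasible set. Its value at $X_y$ lies in $[p(y),p(y)+\eta]$.

Restrict to the affine hull of the feasible set, and replace each cone by its smallest face containing all feasible slacks. Slater's condition then holds. By conic duality, the affine function is a nonnegative constant plus $\sum_i A_i(s_i)$, where each $A_i$ is linear and nonnegative on the $i$th face. Let $\mathcal F_i$ consist of all such functions $y\mapsto A_i(s_i(y))$, and let the nonnegative constants form the last family. This gives (2.2).

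For the rank, let $B_0,\dots,B_r$ lie in one cone and have sum $B$. We claim that $B_l\le\frac r{r+1}B$ in the cone order for some $l$. For matrices, this follows from $\sum_l\operatorname{trace}(B^{+}B_l)\le r$, where $B^+$ is the pseudoinverse.

For a second-order cone, if $B$ is on the boundary then all $B_l$ lie on one ray and the claim is clear. Otherwise an automorphism makes $B=(1,0,\dots,0)$. Some $B_l$ then has first coordinate at most $1/(r+1)$, so $B_l\le\frac2{r+1}B$.

Thus $r\sum_{j\ne l}B_j-B_l$ is in the cone, and hence in any face containing all the $B_j$. Taking $B_j=c_js_i(y_j)$ gives (2.1). □

## 3 A Counting Estimate

Let $\Omega$ be a finite set with uniform probability measure $|\cdot|$. Fix successively finer partitions at levels $0,\dots,T$, starting with $\{\Omega\}$. Cells at different levels are regarded as different, and $I\subset J$ means that $I$ is $J$ or a descendant of $J$. We recall the stopping argument of John and Nirenberg [11].

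**Lemma 3.1** *Suppose $\nu\ge0$ and $\sum_{I\subset J}|I|\nu(I)\le B|J|$ for every cell $J$. For each integer $u\ge1$, the fraction of points $a\in J$ with $\sum_{a\in I\subset J}\nu(I)>3Bu$ is at most $2^{-u}$.*

**Proof** Each term is at most $B$. Descend from $J$ towards a random point, and stop when the sum exceeds $2B$. By Markov's inequality this happens with probability at most $1/2$, and the sum is then at most $3B$. Restart at the next cell and repeat. □

A *$k$-configuration* $(I;x,a_1,\dots,a_k)$ consists of a cell and $k+1$ of its points. The *mass* of a set of configurations is $\sum_I|I|\pi_I$, where $\pi_I$ is the probability that independent uniform points of $I$ give a configuration in the set. The total mass is $T+1$.

Given an integer $\lambda$, a function $f$ is a *witness* for a configuration if $f(x)=1$ and
$$f\le2^{\lambda+4ri}\quad\text{on the cell $i$ levels above }I, \tag{3.1}$$
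$$f\le2^{\lambda-i}\quad\text{on the cell of $a_l$ that is $i$ levels below }I, \tag{3.2}$$
for all $l$ and all $i\ge0$ for which these cells exist.

**Proposition 3.1** *For each $k\ge0$ there is $C_k=C_k(r)$ with the following property. Let $\lambda\ge C_k$ and $2^\lambda\ge T+1$, and let $\mathcal F$ have rank at most $k$ with error $\theta=2^{-T-\lambda}$. For every $Y\subset\Omega$, the $k$-configurations with $x\in Y$ and a witness in $\mathcal F$ have mass at most*
$$\lambda^{C_k}\big(|Y|+2^{-\lambda}\big).$$

The proof uses one of the points $a_l$ to lower the rank. Steps 2 and 3 adapt the ideas of sample compression [9] and mistake bounds [12].

**Proof** We use induction on $k$. Implied constants depend on $k$ and $r$, and $\lambda$ is large in terms of them. For $k=0$, (2.1) gives $f\le\Gamma\theta<1$, so there are no witnesses.

Let $k\ge1$. Keep in $\mathcal F$ only one chosen witness for each witnessed configuration, and put $t=\max_{f\in\mathcal F}f$. By (3.1), $t\le2^{\lambda+4rT}$. Hence $Y\cap\{t\ge1\}$ splits into at most $2^{2\lambda}$ sets, on each of which
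$$\tau\le t<2\tau\quad\text{for some }\tau\ge1. \tag{3.3}$$
It suffices to assume that $Y$ is nonempty and satisfies (3.3), and to prove the bound $\lambda^{O(1)}(|Y|+2^{-3\lambda})$. Only cells meeting $Y$ matter.

*Step 1: one point is redundant.* For $a\in\Omega$, let $\ell(a)$ be the last level at which the cell of $a$ meets $Y$. Fix a point $a^*\in Y$ in that cell. For a configuration at level $j$, put $D_i=\ell(a_i)-j\ge0$. Then $a_i^*\in I$, and a witness satisfies $f(a_i^*)\le2^{\lambda-D_i}$.

Let $P_l(D)$ be the set of $y\in Y\cap I$ such that $f(y)\le2^{3\lambda-D}$ for every $f\in\mathcal F$ satisfying
$$f\le2^\lambda\text{ on }I,\qquad f(a_i^*)\le2^{\lambda-D_i}\quad(i\ne l). \tag{3.4}$$
For fixed $D$, this set depends on neither $a_l$ nor $x$. It shrinks as $D$ grows.

Every witnessed configuration has an index $l$ with
$$a_l^*\in P_l(D_l). \tag{3.5}$$
Indeed, apply (2.1) to $x,a_1^*,\dots,a_k^*$ with weights $2\Gamma2^\lambda,2^{D_1},\dots,2^{D_k}$. The term $\theta\max c_i$ is at most $2^\lambda$. The witness shows that the selected point is not $x$, so it is some $a_l^*$. Every $f$ satisfying (3.4) then has $2^{D_l}f(a_l^*)\le2\Gamma^22^{2\lambda}\le2^{3\lambda}$.

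*Step 2: short lists.* Say that a $k$-tuple $S$ *dominates* $y$ if $f(y)\le\Gamma\max(\theta,\max_Sf)$ for all $f\in\mathcal F$. By (2.1), in any finite sequence at most $k$ terms fail to be dominated by $k$ other terms.

For each $I$, draw $R=2^{6\lambda}$ independent uniform points $z_1,\dots,z_R\in I$. Let $\mathcal L_I$ consist of all $k$-tuples formed from $z_1^*,\dots,z_R^*$. Fix $l$, $D$ and the points $a_i$ with $i\ne l$. Apply the preceding observation to those of $a_l^*,z_1^*,\dots,z_R^*$ that lie in $P_l(D)$. By exchangeability, the following statement fails with probability at most $k/(R+1)$:
$$\text{if }a_l^*\in P_l(D),\text{ then some }S\in\mathcal L_I\text{ contained in }P_l(D)\text{ dominates }a_l^*. \tag{3.6}$$
We can therefore fix the lists so that the configurations violating (3.6) for some $l$ and some $D\in\{0,\dots,T\}$ have mass at most $k^2(T+1)^2/R\le2^{-3\lambda}$. Discard these configurations.

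*Step 3: pivots that rarely change.* Put $A=k(4r+5)+6$. Consider $a\in I$, where $I$ has level $j$. Call $I$ *late* for $a$ if $\ell(a)-j<6A\lambda$. Otherwise let $E$ be the power of two with
$$AE\le\ell(a)-j<2AE.$$
Then $E>3\lambda$ and $AE\le T$. The *window* of $(a,I)$ is the range of levels $[iE,(i+1)E)$, with $i$ an integer, that contains $j$. Each $a$ has at most $6A\lambda$ late cells and at most $(A+1)\lambda$ windows.

Fix $a$ and one of its windows, and let $I_0$ be the cell of $a$ at the first level of the window. Put
$$s=2^{3\lambda-AE},\qquad\alpha=2^{-3E},\qquad U=2^{(4r+1)E}.$$
We descend through the cells of $a$ in the window, maintaining a collection $\mathcal S$ of tuples that dominate $a^*$. Initially $\mathcal S$ is empty. The *pivot* $e$ is the first point of $Y\cap I_0$, in a fixed order, dominated by every member of $\mathcal S$. It exists because $a^*$ qualifies.

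At a cell $I$, suppose that some $S\in\mathcal L_I$ dominates $a^*$ and that some $f\in\mathcal F$ satisfies
$$\max_{I_0}f\le U,\qquad\max_Sf\le s,\qquad f(e)>\alpha.$$
Then add $S$ to $\mathcal S$ and update $e$. Repeat as long as possible before descending further.

There are at most $k$ additions in the window. Otherwise, let $e_i$ be the pivot just before addition $i$ and $f_i$ the function used, for $0\le i\le k$. Then $f_i(e_i)>\alpha$, all $f_i(e_j)\le U$, and $f_i(e_j)\le\Gamma s$ for $j>i$. This contradicts Lemma 2.1, since
$$\theta\le s,\qquad \Gamma s\le2^{-(A-2)E}\le(\alpha/\Gamma U)^k\alpha/\Gamma .$$

So $a$ uses at most $k+1$ pivots in each window. A pivot that takes effect at a cell $J$ is determined by $J$, $E$ and at most $k$ tuples from the lists of $J$ and its ancestors. Hence, for each $J$, only $2^{O(\lambda)}$ pairs $(e,E)$ can take effect at $J$, over all $a\in J$.

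Now take a remaining witnessed configuration and an index $l$ satisfying (3.5). Suppose $I$ is not late for $a_l$, and let $e$ be the pivot of $a_l$ after the additions at $I$. By (3.6) with $D=AE$, the witness $f$ is at most $s$ on a listed tuple dominating $a_l^*$. By (3.1), it is at most $U$ on $I_0$. Therefore $f(e)\le\alpha$. The configuration obtained by deleting $a_l$ thus has a witness in
$$\mathcal F_{e,E}=\{f\mathbf 1_Y:\ f\in\mathcal F,\ f(e)\le2^{-3E}\}.$$

*Step 4: the rank drops.* We claim that $\mathcal F_{e,E}$ has rank at most $k-1$ with error $4\Gamma\alpha$, which is at most $2^{-E-3\lambda}$. Take $k$ points with largest weight $1$. If one lies outside $Y$, select it. Otherwise adjoin $e$ with weight $4\Gamma$ and apply (2.1) to $\mathcal F$. By (3.3), a function attaining $t(e)$ shows that $e$ is not selected. Since $\theta\le\alpha$, the resulting inequality proves the claim.

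Let $\nu_{e,E}(I)$ be the probability that a random $(k-1)$-configuration at $I$ has a witness in $\mathcal F_{e,E}$. Such a configuration has $x\in Y$. Apply the induction hypothesis, with $3\lambda$ in place of $\lambda$, to a cell $J$ and its descendants within the window. This gives
$$\sum_{I\subset J,\ I\text{ in the window}}|I|\,\nu_{e,E}(I)\le(3\lambda)^{C_{k-1}}\big(|Y\cap J|+2^{-3\lambda}|J|\big). \tag{3.7}$$

*Step 5: summation.* Let $\delta\in\{1,\frac12,\dots,2^{-3\lambda}\}$. Retain $\nu_{e,E}(I)$ only on cells in the window with $|Y\cap I|\le\delta|I|$. Applying (3.7) to the maximal such cells inside any given cell shows that Lemma 3.1 holds with $B=2\delta(3\lambda)^{C_{k-1}}$.

Use that lemma with $u$ a large multiple of $\lambda$, for every $J$, every $\delta$, and every pair $(e,E)$ that can take effect at $J$. Since $\sum_J|J|=T+1$, the union of the exceptional sets has measure at most $2^{-4\lambda}$.

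Let $\mu(a)$ be the least $\delta$ such that all cells containing $a$ satisfy $|Y\cap I|\le\delta|I|$. For $\delta>2^{-3\lambda}$, the set $\{\mu=\delta\}$ is covered by disjoint cells in which $Y$ has density above $\delta/2$. Its measure is therefore at most $2|Y|/\delta$, and
$$\int\mu\le6\lambda|Y|+2^{-3\lambda}.$$

Put $\omega(a,I)=|Y\cap I|/|I|$ if $I$ is late for $a$. Otherwise put $\omega(a,I)=\nu_{e,E}(I)$, using the window and pivot of $a$ at $I$. Given $I$ and $a_l=a$, the other points remain independent and uniform. By Step 3, the remaining mass is at most
$$k\int\sum_{I\ni a}\omega(a,I)\,da .$$
Outside the exceptional sets, the late cells contribute $O(\lambda)\mu(a)$ to the sum, and each of the $O(\lambda)$ pivots contributes $\lambda^{O(1)}\mu(a)$. On the exceptional sets the sum is at most $T+1\le2^\lambda$. The total is at most $\lambda^{O(1)}(|Y|+2^{-3\lambda})$, as required. □

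## 4 Mixed Semidefinite and Second-Order Cone Lower Bounds

In this section $N$ is large in terms of $r$, and $\eta\le N^{-8r^2}$. The families $\mathcal F_1,\dots,\mathcal F_M$ on $G$ are closed under positive scaling and have rank at most $r$ with error $0$. The next lemma takes the place of Ramsey's theorem in [3].

**Lemma 4.1** *Given at most $w$ of the families and a set $Z\subset G$ with at least $2^{r(w+1)}$ points, there are distinct $b_1,\dots,b_r,x\in Z$ such that no member $f$ of these families satisfies*
$$\max_G f\le2N^{4r},\qquad f(b_1),\dots,f(b_r)\le\eta,\qquad f(x)\ge1/N. \tag{4.1}$$

**Proof** Suppose $b_1,\dots,b_k$ have been chosen, where $0\le k<r$. Call a remaining point $y$ *free* for a family if some member is at most $2N^{4r}$ on $G$, at most $\eta$ at $b_1,\dots,b_k$, and at least $1/N$ at $y$. Keep a largest class of points that are free for exactly the same families, and remove one of its points as $b_{k+1}$. Each step retains at least a fraction $2^{-w-1}$ of the points, so a point $x=b_{r+1}$ remains at the end.

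If (4.1) holds in some family, then $x$ was free for it at every step. Hence each $b_k$ was free when chosen. The points $b_{r+1},\dots,b_1$ then contradict Lemma 2.1 with $\alpha=1/(2N)$, $U=2N^{4r}$ and $\beta=\eta$. □

**Theorem 4.1** *If (2.2) holds for all $p$ with $d=r$, then $M>r^{-1}\log_2N-1$. If it holds for all $p$ with $d=2r$, then*
$$M\ge(\log N)^2/(\log\log N)^{C},$$
*where $C$ depends only on $r$.*

**Proof** If the first bound fails, apply Lemma 4.1 to $G$ and all $M$ families. For $p=\prod(y-b_l)^2$ we have $p(x)\ge1$. Some function in (2.2) then satisfies (4.1), a contradiction.

For the second bound, let $T$ be the largest integer with $2\cdot6^T\le N$. We may assume $M\le T^2$. Let $\Omega$ be the set of integers with $T$ ternary digits, all equal to $0$ or $2$. At level $j$, partition it by the first $j$ digits. A cell of level $j$ has diameter less than $3^{T-j}$, and its two children are at distance at least $3^{T-j-1}$. The $2^T$ copies
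$$\Omega+2s3^T,\qquad0\le s<2^T,$$
lie in $G$ and are at mutual distances at least $3^T$.

Choose $\lambda=O(\log T)$ admissible in Proposition 3.1, with $2^\lambda\ge2\cdot36^rM$. Call an $r$-configuration *separated* if $x$ lies in one child of $I$ and all $a_l$ lie in the other. In each copy, the separated configurations have mass $2^{-r}T$. Those witnessed by any one family have mass at most $2\lambda^{C_r}$. Hence each copy has a separated configuration witnessed by at most
$$w=\lfloor2^{r+1}M\lambda^{C_r}/T\rfloor$$
families. Choose one in each copy. At least $2^T/(M+1)^w$ of the chosen configurations have the same set $W$ of witnessing families.

Suppose this number is at least $2^{r(w+1)}$. Apply Lemma 4.1 to $W$ and the points $x$ of these configurations. We obtain a chosen configuration $(I;x,a_1,\dots,a_r)$ and points $b_1,\dots,b_r$ in other copies. Put
$$p(y)=\prod_{l=1}^r(y-a_l)^2(y-b_l)^2 .$$
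Some function $f$ in (2.2) has $f(x)\ge p(x)/M\ge1/N$. It satisfies (4.1), so its family is not in $W$.

On the other hand, $|y-b_l|\le2|x-b_l|$ for $y$ in the copy of $x$. Separation therefore gives
$$p(y)/p(x)\le36^r9^{ri}\quad\text{on the cell $i$ levels above }I,$$
$$p(y)/p(x)\le36^r9^{-i}\quad\text{on the cell of $a_l$ that is $i$ levels below }I.$$
Also $f(y)/f(x)\le M(p(y)+\eta)/p(x)$ and $\eta/p(x)\le2^{-T}$. Thus $f/f(x)$ is a witness, and its family is in $W$. This is a contradiction.

It follows that $T<w\log_2(M+1)+r(w+1)$. Hence $w\ge cT/\log T$, and the definition of $w$ gives the bound. □

In Lemma 2.2, take $N=\lfloor\varepsilon^{-\gamma}\rfloor$ with $\gamma=\gamma(n)>0$ so small that $\eta\le N^{-8r^2}$ for small $\varepsilon$. The choice $d=r$ is always allowed, and $d=2r$ is allowed when $n\ge2r+1$. This proves both lower bounds of Theorem 1.1.

**Corollary 4.1** *Fix $r$, let $D\ge4r$ and let $N$ be large. Every exact lift of $\operatorname{conv}\{(y,\dots,y^D):y\in G\}$ by constraints as in Definition 1.1 has at least $(\log N)^2/(\log\log N)^C$ constraints.*

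**Proof** Each $p$ with $d=2r$ defines an affine function that is nonnegative on the polytope. The duality argument of Lemma 2.2 gives (2.2) with $\eta=0$. □

## 5 Formulations Attaining the Bounds

### 5.1 Formulation I (linear inequalities)

**Proposition 5.1** *Fix $D$. For large $T$ there is a set $\Phi$ of at most $T^2(\log T)^{O(1)}$ nonnegative functions on $\{0,\dots,2^T-1\}$ whose conic hull contains the restriction of every polynomial of degree at most $D$ that is nonnegative on $R$. For the polynomials $(y-a)^2$ with $a\in R$, a set of $O(T)$ functions suffices.*

**Proof** Constants depend only on $D$. Include the function $1$ and treat each degree separately, so that $p=\prod_{i=1}^D(y-a_i)$ with complex roots.

At level $j$, divide $[0,2^T)$ into dyadic intervals of length $w_j=2^{T-j}$. Write $y_1,\dots,y_T$ for the binary digits of $y$, starting with the most significant. Let $t_j(y)\in[0,1)$ be the relative position of $y$ in its interval. Let $\beta(I)$ be the coefficient vector of $p$ on $I$ in the Bernstein basis $B_0,\dots,B_D$. Passing to the child with digit $\delta$ multiplies this vector by a nonnegative matrix $S_\delta$ with row sums $1$.

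Call an interval of level $j$ *bad* if its distance from some root is less than $4Dw_j$, and *good* otherwise. Children of good intervals are good. Let $y$ be the left endpoint of a good interval. The nonconstant coefficients of $p(y+w_jt)/p(y)$ have absolute sum at most $(1+1/(4D))^D-1<1/2$. The Bernstein coefficients of each $t^i$ lie in $[0,1]$. Hence all Bernstein coefficients and values of $p$ on the interval lie between $p(y)/2$ and $3p(y)/2$.

For a good interval $J$, let $b(J)$ be the least Bernstein coefficient on the largest good interval containing $J$. Then $b(J)\ge p/3>0$ on $J$.

*Step 1: labels give a decomposition.* Suppose the intervals carry labels $\sigma_j$ such that:

(a) at each level, the label of a child is determined by its last digit and the label of its parent;

(b) if $I$ is bad and $J\ne I$ has the same level and label, then $J$ is good and $b(J)\ge\max_i\beta_i(I)$.

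Let $g_0=\beta([0,2^T))$. Define $g_{j+1}(\sigma')$ as the coordinatewise minimum of $S_\delta g_j(\sigma)$ over all pairs $(\sigma,\delta)$ leading to $\sigma'$. We claim that $g_j(\sigma)=\beta(I)$ if $\sigma$ labels a bad interval $I$, and that otherwise all entries of $g_j(\sigma)$ are at least the minimum of $b(J)$ over intervals labelled $\sigma$.

By induction, each vector in the minimum for $\sigma'$ is of one of two kinds. Either it equals $\beta(I')$ for a bad interval $I'$ labelled $\sigma'$, or its entries are at least $b(J')$ for a good interval $J'$ labelled $\sigma'$. If such an $I'$ exists, its parent is bad, so $\beta(I')$ occurs. By (b) it is the minimum. This proves the claim.

Put $p_j(y)=\sum_i g_j(\sigma_j(y))_iB_i(t_j(y))$. Then $p_0=p$, and $p_j-p_{j+1}$ is a nonnegative combination of the functions
$$\mathbf 1[\sigma_j(y)=\sigma,\ y_{j+1}=\delta]\;B_i(t_{j+1}(y)). \tag{5.1}$$
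On the integers $t_T=0$, so $p_T$ is a nonnegative function of $\sigma_T$. It is therefore also such a combination, and so is $p$.

*Step 2: which intervals must be distinguished.* Suppose $I$ is bad and $J\neq I$ has the same level $j$ but fails the conclusion of (b). Let $x,y$ be their left endpoints and $\Delta=|x-y|$. We claim that there are roots $a,a'$ with
$$|x-a|\le c_1w_j,\qquad|y-a'|\le c_1\Delta(w_j/\Delta)^{1/D}. \tag{5.2}$$
Take $a$ with $|x-a|\le(4D+1)w_j$. If $J$ is bad, the second inequality is immediate. Otherwise
$$\prod_i|y-a_i|\le3b(J)\le3\prod_i(|x-a_i|+w_j).$$
Let $k\ge1$ roots, including $a$, lie within $(4D+2)\Delta$ of $y$. The factors belonging to the other roots are comparable on the two sides. Thus $\min_i|y-a_i|^k=O(\Delta^{k-1}w_j)$, which gives (5.2).

Our labels will include the last $c_2$ digits, or all digits if $j<c_2$. Equal labels then force $\Delta\ge2^{c_2}w_j$. Choose $c_2$ so large that both bounds in (5.2) are at most $\Delta/8$. Then $\frac34\Delta\le|a-a'|\le\frac54\Delta$. For $p=(y-a)^2$ this is impossible, so these digits alone give (a) and (b). This proves the last assertion of the proposition.

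In general, for distinct roots let $s=s(a,a')$ be the least integer $s\ge0$ with $w_s\le|a-a'|/2$. In the situation above, $s\le j$ and $w_s<\Delta<6w_s$. By (5.2), whenever
$$s\le k\le s+(j-s)/D, \tag{5.3}$$
the level-$k$ ancestors of $I$ and $J$ are distinct and lie within $6c_1w_k$ of roots. Call intervals with the latter property *near*. Each level has $O(1)$ near intervals.

*Step 3: the labels.* For $j\ge s$, let $u$ be the largest power of two not exceeding $\max(1,(j-s)/D)$, and let $K_j(s)$ consist of the multiples of $u$ in $[s,j]$. For $j<s$, let $K_j(s)$ be empty. These sets have the following properties:

- $|K_j(s)|\le2D+1$ and $K_{j+1}(s)\subset K_j(s)\cup\{j+1\}$.
- The least element satisfies (5.3), and takes $O(\log T)$ values as $j$ varies.
- For fixed $j$, the set is determined by $u$ and its size, so there are $O(\log T)$ possibilities.

Let $K_j$ be the union of the sets $K_j(s(a,a'))$ over pairs of distinct roots.

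Put $Q=\lceil c_3\log T\rceil$ and choose $4QT$ independent uniform vectors $\xi\in(\mathbb Z/Q)^T$. A fixed nonzero vector in $\{-1,0,1\}^T$ is orthogonal to each with probability $1/Q$. By Chernoff's inequality, it is orthogonal to more than a fraction $2/Q$ of them with probability at most $e^{-4T/3}<3^{-T}$. Fix a choice for which this never happens.

Define $\chi_k(y)=\sum_{i\le k}\xi_iy_i\bmod Q$. We require $\chi_k$ to distinguish the near intervals at every level $k=\min K_j(s(a,a'))$. For a given $p$, this involves $O(\log T)$ pairs of intervals. If $c_3$ is large, one of the chosen vectors $\xi$ therefore works. The labels
$$\sigma_j=\big(\text{last $c_2$ digits},\ \chi_j,\ (\chi_k)_{k\in K_j}\big)$$
satisfy (a), and they satisfy (b) by Step 2.

Over all $p$, there are $4QT$ choices of $\xi$, $T$ choices of $j$, and $(\log T)^{O(1)}$ choices of $K_j,\sigma,\delta,i$ in (5.1). These functions form $\Phi$. □

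Take $D=2n-2$ and $z=-1+2^{1-T}y$. The auxiliary variable is a linear functional $\psi$ on the span of $\Phi$, subject to
$$\psi(\varphi)\ge0\qquad(\varphi\in\Phi). \tag{5.4}$$
By Proposition 5.1, the Hankel matrix $X(\psi)=(\psi(z^{i+j}))_{i,j=0}^{n-1}$ is positive semidefinite. Use two such functionals and impose
$$H(h)=X(\psi)+\Pi X(\psi')\Pi, \tag{5.5}$$
where $\Pi$ reverses the coordinates. Every feasible $H(h)$ is positive semidefinite.

Conversely, by duality with nonnegative binary forms, every positive semidefinite Hankel matrix $X$ is a nonnegative combination of matrices $v(z)v(z)^T$ and $\Pi v(z)v(z)^T\Pi$ with $|z|\le1$. The weights sum to at most $\operatorname{trace}X$. Evaluations at grid points satisfy (5.4), so rounding each $z$ to the grid gives a feasible matrix within $O(2^{-T}\|X\|_F)$ of $X$. The solution of (1.1) has norm at most $\|F\|_F$. Thus $T=O(L)$ suffices, which completes part 1 of Theorem 1.1.

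### 5.2 Formulation II (blocks of order $n-1$)

Now let $\Phi$ be the set of $O(T)$ functions from the last assertion of Proposition 5.1. Define $\psi$ on the span of the functions $\varphi y^i$ with $\varphi\in\Phi$ and $0\le i\le2n-4$. Keep (5.5), and replace (5.4) by
$$\big(\psi(\varphi\,y^{i+j})\big)_{i,j=0}^{n-2}\succeq0\qquad(\varphi\in\Phi).$$
These constraints give $\psi((y-a)^2q^2)\ge0$ for real $a$ and $\deg q\le n-2$. Every nonconstant nonnegative polynomial of degree at most $2n-2$ is a sum of such products, by factorization and the identity
$$(y-a)^2+b^2=\tfrac12(y-a-b)^2+\tfrac12(y-a+b)^2.$$
The constant $1$ is the limit of $(y-a)^2/a^2$. Hence $X(\psi)\succeq0$. Evaluations at grid points remain feasible, so the same rounding argument applies. This proves part 3 of Theorem 1.1.

Table 5.1 collects the results.

| Block order | Least number of constraints |
|---|---|
| $r<n/2$ | $L^{2+o(1)}$ |
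| $n/2\le r\le n-2$ | between $cL$ and $L^{2+o(1)}$ |
| $r=n-1$ | $\Theta(L)$ |
| $r=n$ | $1$, as in [2] |

Table 5.1: Constraints replacing $H(h)\succeq0$, for fixed $n$ and $L=\log(1/\varepsilon)\to\infty$.

## 6 Conclusions

The mixed formulations of [2] cannot be turned into pure second-order cone programs with $O(\log(1/\varepsilon))$ cones once $n\ge5$. The required number is $(\log(1/\varepsilon))^{2+o(1)}$, however large the cones may be. Up to powers of $\log\log(1/\varepsilon)$, neither these cones nor semidefinite blocks of order below $n/2$ then do better than linear inequalities. Blocks of order $n-1$ reduce the exponent to one.

We have not determined the exponent for $n/2\le r\le n-2$. For second-order cones, this leaves only $n=4$. The constants depend on $n$, and the formulations of Section 5 are intended to establish sharpness, not to compete numerically with those of [2].
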